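# A Mathematical Assessment of the SCiForest Method: Peeling and a Sharp Threshold for Unimodal Elliptical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze SCiForest, the isolation forest of Liu, Ting and Zhou that cuts each node with the best of $\tau$ random oblique hyperplanes, each involving $q\ge2$ of the $d$ attributes. The trees are grown without height limit on $n$ independent observations, with $d$ fixed. We call the method conclusive when the expected height of a data point, divided by $n$, converges to the probability of observing a point of lower density. For unimodal elliptical densities of finite variance there is a threshold $\tau^*$, determined by the correlation matrix. The method is conclusive if $q=d$ and $\tau>\tau^*$, and it is not if $q<d$ or $\tau<\tau^*$. Above the threshold one tree suffices and the convergence is uniform on $\mathbb R^d$. It also survives the addition of $o(n)$ points, however clustered, whose squared norms sum to $o(n)$. For $\tau\ge2$, the method is conclusive for no other real analytic density of finite variance. Since $\tau^*$ grows faster than exponentially with $d$, we propose a modification that is conclusive for all these elliptical densities with one hyperplane per node.

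## 1. Introduction

Isolation methods [12, 14] split a data set recursively and declare anomalous the points of small average height. Morales, Ramírez and Ramos [15] asked what this height means and whether it carries a certificate of quality. They argued that the original axis-parallel method is inconclusive in several dimensions. They left open the analysis of its two oblique successors, SCiForest [13] and the extended isolation forest [7], both of which are reported to perform better. The present work addresses SCiForest.

The theory available so far concerns cuts placed at random. Pelletier [16] studied the limit of infinitely many trees and found that, in the large-sample designs he considered, the original method acts as a detector of the support. Zheng et al. [22] used an exact one-dimensional formula to describe its inductive bias, and Jain, Seth and Tomar [8] studied corrections to the mean and fluctuations, also on the line. SCiForest places its cuts by optimization, so these arguments do not apply to it. The closest earlier work is that of Cortes [5]. He observed that its criterion tends to separate one point or a few points at a time, and computed the average depth of a tree that always separates one. We know of no limit theorem for the SCiForest heights.

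Let $f$ be the density of the data and let $p(x)$ be the probability that an observation has density at most $f(x)$. For trees without height limit and $2\le q\le d$, we prove the following.

1. If $f$ is strongly log-concave, the tree removes all but $o(n)$ points one at a time. The heights are then of order $n$ and are bounded below, asymptotically, by $n$ times the halfspace depth (Theorem 8).
2. If $f$ is unimodal elliptical with finite variance, $q=d$ and $\tau>\tau^*$, the height of $x$ in a single tree is $np(x)+o(n)$, uniformly in $x$ (Theorem 11). Inside the support, the height therefore recovers the Mahalanobis distance. A whitened version of the method has this property for every $\tau\ge1$ (Theorem 12).
3. For the same densities, convergence to $p$ fails if $q<d$ or $\tau<\tau^*$. If $\tau\ge2$, it also fails for every other real analytic density of finite variance (Theorem 15).

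Limit shapes of a different procedure, convex hull peeling, were obtained by Calder and Smart [4] through a partial differential equation. Here every cut depends on the mean and covariance of the points that remain, and we follow the determinant of that covariance. Urysohn's inequality forces it to decrease at a certain speed. The extremal property of ellipsoids behind the minimum covariance determinant estimator [3] shows that only the level sets of $f$ allow this speed. The inequality that defines $\tau^*$ is the feasibility condition for symmetric auctions of Border [1].

The rest of this section sets up the method. Section 2 proves that the tree peels the data. Section 3 gives the certificate and the modified method, Section 4 the converse, and Section 5 explicit bounds on the threshold.

### 1.1. Preliminaries

Throughout, $d\ge2$, $\nu$ is the uniform probability on the unit sphere and $\kappa_d$ is the volume of the unit ball. The direction of a vector $v$ is $v/|v|$, and a set $B$ is symmetric if $B=-B$. For a finite set $A$, we write $m_A$ and $\Sigma_A$ for its mean and covariance matrix, with divisor $\#A$, and we put

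$$\sigma_\theta(A)=(\theta^{T}\Sigma_A\theta)^{1/2},\qquad D_A=\operatorname{diag}(\Sigma_A)^{1/2}.$$

**Definition 1 (The SCiForest tree, introduced in [13]).** Fix integers $2\le q\le d$ and $\tau\ge1$. Let $S\subset\mathbb R^d$ be a finite set in which no two points share a coordinate. The root is $S$, and a node with at most two points is a leaf. Any other node $A$ is split as follows.

(i) Draw independent vectors $\mathbf c_1,\dots,\mathbf c_\tau$. In each, $q$ coordinates chosen uniformly at random are independent and uniform on $[-1,1]$, and the others vanish. The candidates are $\theta_i=D_A^{-1}\mathbf c_i$.

(ii) Among all candidates $\theta$ and all partitions of $A$ into nonempty sets $A',A''$ by a hyperplane normal to $\theta$, choose one that maximizes the gain

$$1-\frac{\sigma_\theta(A')+\sigma_\theta(A'')}{2\sigma_\theta(A)}.$$

The children of $A$ are $A'$ and $A''$.

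Ties, and the position of the hyperplane between the children, are settled by any measurable rule. The hyperplanes assign a convex cell to each node. The **height** $\mathsf H(x)$ of $x\in\mathbb R^d$ is the depth of the leaf whose cell contains $x$. The forest averages $\mathsf H$ over independent trees. As in [15], we use plain depths, without height limits or path-length adjustments.

The **spine** is the path $A_0=S,A_1,A_2,\dots$ that always moves to the larger child. Its cells are $K_0=\mathbb R^d,K_1,\dots$, and its **pieces** are $P_k=A_k\setminus A_{k+1}$.

Let $\mu$ be a probability with density $f$ and finite second moment, and let $X_1,X_2,\dots$ be independent with law $\mu$. The data set is

$$S_n=\{X_1,\dots,X_n\}\cup O_n,\qquad \sum_{x\in O_n}(1+|x|^2)=o(n).$$

The added points $O_n$ may depend on the sample and may be arbitrarily clustered, provided that $S_n$ has no repeated coordinates. Our results hold for almost every sequence $(X_i)$. Once the data are fixed, $\mathbb P$, $\mathbb E$ and $o_P$ refer to the randomness of the tree. The letter $C$ denotes constants independent of $n$. If $\mu(K)>0$, the symbols $m_K,\Sigma_K,\sigma_\theta(K),D_K$ refer to $\mu(\cdot\mid K)$.

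**Definition 2.** Let $p(x)=\mu\{y:f(y)\le f(x)\}$. The method is **conclusive** for $f$ if, with $O_n=\emptyset$, almost surely

$$\frac1n\sum_{i=1}^n\Big|\frac{\mathbb E\,\mathsf H(X_i)}{n}-p(X_i)\Big|\longrightarrow0 .$$

This is a large-sample notion, whereas [15] discusses fixed configurations.

**Definition 3.** (i) The density $f$ is **strongly log-concave** if it is upper semicontinuous and $f(x)e^{c|x|^2}$ is log-concave for some $c>0$.

(ii) It is **unimodal elliptical** if it has mean $m$ and finite covariance $\Sigma$, and $f(x)=F\big((x-m)^T\Sigma^{-1}(x-m)\big)$. Here $F$ is bounded, left-continuous, nonincreasing, and strictly decreasing where it is positive.

Class (ii) contains the Gaussian laws and the Student laws of finite variance. In that class we translate so that $m=0$, write $\Gamma$ for the correlation matrix, and put $E_a=\{p\ge1-a\}$. Thus $\mu(E_a)=a$, and $E_a$ is a closed ellipsoid for $0<a<1$.

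We call $P=\{x\in A:x\cdot\theta>t\}$ a **competitive piece** of $A$ if $1\le\#P\le\#A/2$ and

$$\sigma_\theta(P)+\sigma_\theta(A\setminus P)\le\sigma_\theta(A).$$

**Lemma 1.** *Almost surely the following hold at every node $A$ that is split.*

*(i) The smaller child is a competitive piece for the chosen candidate, up to sign.*

*(ii) If this child is $\{x\}$, then $x$ and the chosen candidate maximize $|(y-m_A)\cdot\theta_i|/\sigma_{\theta_i}(A)$ over $y\in A$ and $i\le\tau$.*

*(iii) For any competitive piece put $\gamma=\#P/\#A$, $s=\sigma_\theta(P)$, $\sigma=\sigma_\theta(A)$ and $\Delta=(m_P-m_A)\cdot\theta$. Then*

$$2(1-\gamma)\sigma s-s^2\le\gamma\Big(\frac{\Delta^2}{1-\gamma}-\sigma^2\Big).\tag{1}$$

*In particular, $\sigma s\le3\gamma\Delta^2$ when $\gamma\le1/4$.*

*Proof.* Let $N=\#A$ and $z=|(y-m_A)\cdot\theta|/\sigma_\theta(A)$. Then

$$\frac{\sigma_\theta(A\setminus\{y\})^2}{\sigma_\theta(A)^2}=\frac N{N-1}\Big(1-\frac{z^2}{N-1}\Big).$$

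This decreases in $z$ and is less than $1$ when $z\ge1$. Almost surely the projections of $A$ on each candidate are distinct. A point with the largest $z$ can then be cut off alone, and it has $z\ge1$. This gives (i) and (ii).

For (iii), insert $\sigma_\theta(A\setminus P)\le\sigma-s$ in the identity

$$\sigma^2=(1-\gamma)\sigma_\theta(A\setminus P)^2+\gamma s^2+\gamma\Delta^2/(1-\gamma).$$

If $\gamma\le1/4$, the left side of (1) is at least $\sigma s/2$, because $s\le\sigma$. ∎

We use the theorem of Ranga Rao [18]: weak convergence of finite measures to an absolutely continuous limit is uniform over convex Borel sets. Apply it to the empirical measures weighted by the positive and negative parts of a polynomial $g$ of degree at most two. It gives, almost surely,

$$\sup_{K\text{ convex}}\Big|\frac1n\sum_{x\in S_n\cap K}g(x)-\int_Kg\,d\mu\Big|\longrightarrow0.\tag{2}$$

For convex sets $K_n$ and a closed convex set $K$, we write $K_n\to K$ if every compact subset of the interior of $K$ eventually lies in $K_n$, and every compact set disjoint from $K$ is eventually disjoint from $K_n$.

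**Lemma 2.** *Let $\delta>0$.*

*(i) Every sequence of convex sets with $\mu(K_n)\ge\delta$ has a subsequence with $K_n\to K$. Along it, $\mu(K_n\triangle K)\to0$, and the means and covariances converge.*

*(ii) For convex $K$ with $\mu(K)\ge\delta$, the quantities $m_K,\Sigma_K,\Sigma_K^{-1}$ are uniformly bounded. For large $n$, so are $m_A,\Sigma_A,\Sigma_A^{-1}$ with $A=S_n\cap K$.*

*(iii) Let $L$ be a convex body such that $f>0$ almost everywhere in a neighborhood of $L$. If the $K_n$ are convex and $\mu(K_n\triangle L)\to0$, then $K_n\to L$, also in Hausdorff distance.*

*Proof.* The subsequence in (i) exists by the selection theorem for convex sets [19, Chapter 4]. The indicators converge off $\partial K$, so dominated convergence applies. Part (ii) follows from (i) and (2).

In (iii), any subsequential limit $K$ contains almost all of $L$, hence all of it. By convexity, a point of $K\setminus L$ would give $K\setminus L$ positive volume in every neighborhood of $L$. Thus $K=L$. For convex sets with a compact limit, this convergence is Hausdorff convergence. ∎

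## 2. The General Setting

This section shows that the pieces are single points, apart from $o(n)$ data. Large pieces are excluded by an inequality for standard deviations, and small ones by the rarity of near ties.

**Hypothesis 1 (adopted in this section).** One of the following cases holds.

(a) The density is strongly log-concave. We then put $e(K)=0$ for every $K$.

(b) The density is unimodal elliptical. We then put $e(K)=\mu(K\triangle E_{\mu(K)})$.

In both cases $f$ is upper semicontinuous and $f(x)\le C(1+|x|)^{-d-2}$. In case (b), the bound follows from monotonicity and the finite second moment. Hence all marginal densities are bounded, and the one-dimensional ones are at most $C(1+|t|)^{-3}$. By Fatou's lemma, for every closed set $Q$ the slice integral

$$\mathcal R_Q(\theta,t)=\int_{Q\cap\{x\cdot\theta=t\}}f$$

is upper semicontinuous in the unit vector $\theta$ and in $t$, jointly.

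Let $\mathcal Q$ be the countable family of complements of finite unions of open balls with rational centers and radii, including $\mathbb R^d$. Put $r_n=n^{-6/(5q)}$. We call $X_i\in S_n$ **regular** if $|X_i|\le\log n$ and, within every set of $q$ coordinates, it differs by at least $r_n$ in some coordinate from each other $X_j$, $j\le n$. The points of $O_n$ are not regular.

**Lemma 3.** *Almost surely the following hold.*

*(i) For $Q\in\mathcal Q$ and $\eta>0$, all large $n$ and all slabs $Z$ satisfy*

$$\#\{i\le n:X_i\in Q\cap Z\}\le(1+\eta)\,n\mu(Q\cap Z)+C_\eta\log n.$$

*(ii) All but $o(n)$ points of $S_n$ are regular.*

*(iii) For large $n$, any set of regular points whose projections on a coordinate plane are in convex position has fewer than $n^{7/20}$ elements.*

*Proof.* (i) Let $\mu_n$ be the empirical measure of the sample. For a class of sets with shatter function $\mathcal S$, the relative Vapnik–Chervonenkis inequality [2, Theorem 5.1] bounds by $4\mathcal S(2n)e^{-nt^2/4}$ the probability that $\mu_n-\mu>t\sqrt{\mu_n}$ on some set of the class. Here $\mathcal S$ is polynomial. Take $t^2=C\log n/n$ and use the Borel–Cantelli lemma.

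(ii) The second moment gives $\#\{i\le n:|X_i|>\log n\}=o(n)$. Among the first $2^k$ points, consider the pairs that are within $r_{2^{k-1}}$ of each other in some $q$ coordinates. Their expected number is $O(2^{0.8k})$. By Markov's inequality and Borel–Cantelli, there are eventually at most $2^{0.9k}$ of them. This covers $2^{k-1}<n\le2^k$.

(iii) Valtr [21] proved that $k$ uniform points of a square are in convex position with probability $\big(\binom{2k-2}{k-1}/k!\big)^2$. The planar marginals of $f$ are bounded. So the expected number of $k$-subsets whose projections lie in convex position in $[-\log n,\log n]^2$ is at most $(Cn\log^2n/k^3)^k$. This is summable for $k=\lceil n^{7/20}\rceil$. ∎

Until the end of Section 3, the data are fixed and satisfy (2) and Lemma 3.

### 2.1. Indivisible Sets

**Definition 4.** Let $K$ be closed and convex with $\mu(K)>0$. For a unit vector $\theta$, let $Y$ have density $\varphi=\mathcal R_K(\theta,\cdot)/\mu(K)$, mean $m$ and standard deviation $\sigma$. We call $K$ **indivisible** if, for every $\theta$,

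$$\operatorname{sd}(Y\mid Y\le t)+\operatorname{sd}(Y\mid Y>t)>\sigma\quad\text{whenever }0<\mathbb P(Y>t)<1,\tag{3}$$

$$\varphi(b)\big((b-m)^2-\sigma^2\big)<\sigma/\sqrt3\quad\text{whenever }\mathbb P(Y>b)=0.\tag{4}$$

For a uniform variable, (3) becomes an equality, and so does (4) at the right endpoint.

**Lemma 4.** *Every closed convex $K$ with $\mu(K)>0$ and $e(K)=0$ is indivisible.*

*Proof. Case (a).* Marginals of log-concave functions are log-concave [17]. Hence $\varphi(t)e^{ct^2}$ is log-concave, and $\varphi$ is strictly log-concave. Being upper semicontinuous, it is continuous on the closure of $\{\varphi>0\}$.

For a bounded interval $[a,b]$ in this closure, let $M$ be its mass. Let $\bar m$ and $\bar\sigma=\bar\sigma(a,b)$ be the conditional mean and standard deviation, and put $\alpha=(\bar m-a)/\bar\sigma$ and $\beta=(b-\bar m)/\bar\sigma$. We claim that $\alpha\beta>3$.

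Rescale the interval to $[-1,1]$, and compare the conditional density with the density proportional to $e^{ut}$ that has the same mean. By strict log-concavity, the first is the larger on an interval $[t_1,t_2]$ and the smaller outside it. Integrating $(t-t_1)(t-t_2)$ against their difference shows that the first has strictly smaller variance. For $u=0$ this proves the claim. Otherwise $\bar m=\coth u-1/u$, and the second density has variance $1-\bar m^2-2\bar m/u$. The assertion that this is at most $(1-\bar m^2)/3$ is equivalent to

$$0\le u^2+u\sinh u\cosh u-2\sinh^2u=\sum_{k\ge3}\Big(\frac k2-1\Big)\frac{(2u)^{2k}}{(2k)!}.$$

The claim follows.

We have $\partial_aM=-\varphi(a)$, $\partial_a\bar m=\varphi(a)\alpha\bar\sigma/M$ and $\partial_a\bar\sigma^2=-\varphi(a)(\alpha^2-1)\bar\sigma^2/M$, with similar formulas at $b$. They give

$$\partial_b\bar\sigma=\frac{\varphi(b)\bar\sigma(\beta^2-1)}{2M},\qquad
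\partial_a\partial_b\bar\sigma=\frac{\varphi(a)\varphi(b)\bar\sigma}{4M^2}\big[(\alpha-\beta)^2+(\alpha\beta-3)(\alpha\beta+1)\big].$$

The bracket is positive. Now $\bar\sigma(a,t)+\bar\sigma(t,b)-\bar\sigma(a,b)$ is the integral of the mixed derivative over $[a,t]\times[t,b]$. It is positive and grows with the interval, which proves (3).

In (4) we may assume $\varphi(b)>0$, so that $b$ is the right endpoint. The expression for $\partial_b\bar\sigma$ increases strictly with $a$ and tends to $1/\sqrt{12}$ as $a\uparrow b$. Letting $a$ decrease to the left end of the support gives (4).

*Case (b).* Either $K=E_a$ with $a<1$, by Lemma 2(iii), or $K$ contains the support. Thus $\varphi$ is even and nonincreasing on $[0,\infty)$. If $\mathbb P(Y>b)=0$, the hyperplane $\{x\cdot\theta=b\}$ meets $K\cap\{f>0\}$ in at most one point. Then $\varphi(b)=0$, which proves (4). By upper semicontinuity it also shows that $Y$ is not uniform.

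For (3), assume $t\ge0$. Let $\pi_\pm$ and $\sigma_\pm$ be the masses and standard deviations of the two sides, and let $\Delta$ be the difference of their means. We must show that

$$(\sigma_-+\sigma_+)^2-\sigma^2=\pi_+\sigma_-^2+\pi_-\sigma_+^2+2\sigma_-\sigma_+-\pi_-\pi_+\Delta^2\tag{5}$$

is positive. Put $h=\mathbb E(Y-t\mid Y>t)$. The right side of $Y$ is a mixture of uniform laws on intervals starting at $t$. Hence $\sigma_+^2\ge h^2/3$, with equality only if it is uniform, and $\varphi(t)\ge\pi_+/(2h)$.

Rescale so that $t+2h=1$, and put $w=\pi_+/h$. Then $w\le2\pi_++2t\varphi(t)\le1$. Let $Y^*$ be uniform on $[-1,1]$ with probability $w$, and zero otherwise. It has the same $\pi_\pm$ and the same conditional means as $Y$. Its second moments over $(-\infty,-t)$, $[-t,t]$ and $(t,\infty)$ are no larger than those of $Y$. Consequently $\sigma^*_\pm\le\sigma_\pm$, and (5) is no larger for $Y^*$ than for $Y$.

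If $w=1$, then (5) vanishes for $Y^*$, and $\varphi=1/2$ almost everywhere on $[-t,t]$. Since $Y$ is not uniform, $\sigma_+>\sigma_+^*$, so (5) is positive for $Y$.

If $w<1$, then $3\sigma^{*2}=w$ and $3\sigma_+^{*2}=h^2$. The uniform component of the left side gives

$$3\sigma_-^{*2}\ge w(1-h)^3/(1-wh).$$

For $h\ge\sqrt w$ it is clear that $\sigma_-^*+\sigma_+^*>\sigma^*$. For $h<\sqrt w$, the arithmetic–geometric mean inequality gives

$$(1-wh)(1-h/\sqrt w)^2\le\Big(1-\frac h3\big(w+2/\sqrt w\big)\Big)^3<(1-h)^3 .$$

Hence $\sqrt3\,\sigma_-^*>\sqrt w-h$, and again $\sigma_-^*+\sigma_+^*>\sigma^*$. ∎

### 2.2. The Peeling of the Data

**Lemma 5.** *For every $\delta>0$ there are $\varepsilon>0$ and $M$ such that the following holds for large $n$. If $K$ is convex, $\mu(K)\ge\delta$ and $e(K)\le\varepsilon$, then every competitive piece $P$ of $S_n\cap K$ satisfies*

$$\#P\le\max\{\log^2n,\ M\,\#(P\cap O_n)\}.$$

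*Proof.* Suppose not. Along a subsequence there are convex sets $K_n$ with $\mu(K_n)\ge\delta$ and $e(K_n)\to0$, unit vectors $\theta_n$, and competitive pieces $P_n=\{x\in S_n\cap K_n:x\cdot\theta_n>t_n\}$ such that

$$\log n+\#(P_n\cap O_n)=o(\#P_n).\tag{6}$$

We may assume that $K_n\to K$, $\theta_n\to\theta$ and $\gamma_n=\#P_n/\#(S_n\cap K_n)\to\gamma$. Then $e(K)=0$, so $K$ is indivisible. We use the notation of Definition 4.

If $\gamma>0$, the $t_n$ are bounded, and we may assume that they converge. By (2), the inequality defining competitiveness passes to the limit and contradicts (3).

Let $\gamma=0$. Write $b_n$ and $s_n$ for the mean and standard deviation of $x\cdot\theta_n$ on $P_n$. Lemmas 1(iii) and 2(ii) give $s_n\le C$ and $s_n\le C\gamma_n(1+|b_n|)^2$. At least three quarters of $P_n$ project within $2s_n$ of $b_n$. Lemma 3(i) with $Q=\mathbb R^d$, together with (6), therefore gives

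$$\gamma_n\le Cs_n(1+|b_n|)^{-3}.$$

These estimates show that $b_n$ is bounded and that $s_n$ is comparable to $\gamma_n$. We may assume that $b_n\to b$ and $s_n/\gamma_n\to\ell\in(0,\infty)$. Since $t_n<b_n$ and $\gamma_n\to0$, we have $\mathbb P(Y>b)=0$. Dividing (1) by $\gamma_n$ and taking the limit yields

$$2\sigma\ell\le(b-m)^2-\sigma^2.\tag{7}$$

Fix $\beta>\varphi(b)$. The set $K$ is a decreasing intersection of sets of $\mathcal Q$ obtained by removing balls whose closures miss $K$. By dominated convergence, one of these sets, $Q$, satisfies $\mathcal R_Q(\theta,b)<\beta\mu(K)$. This inequality persists near $(\theta,b)$, and $K_n\subset Q$ for large $n$.

By Lemma 3(i) and (6), for each fixed $u>0$ the fraction of $P_n$ that projects within $u\gamma_n$ of $b_n$ is at most $2u\beta+o(1)$. Fatou's lemma gives

$$\ell^2\ge\int_0^\infty2u(1-2u\beta)_+\,du=\frac1{12\beta^2}.$$

Letting $\beta\downarrow\varphi(b)$, we get $\varphi(b)\ell\ge1/\sqrt{12}$. With (7), this contradicts (4). ∎

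**Lemma 6.** *Let $I$ be a set of $q$ coordinates. Let $\theta$ be a random vector of $\mathbb R^I$ whose density and norm are bounded by a constant $C_0$. For large $n$, and uniformly over sets $G$ of at least two regular points, the two largest values of $x\cdot\theta$ on $G$ are within $w=\log^6n/n$ of each other with probability at most $n^{-1/25}$.*

*Proof.* Color $G$ at random with two colors. The two top points get different colors with probability $1/2$, and they differ by at least $r_n$ in some coordinate $j\in I$. At the cost of a factor $2q$, we may therefore fix $j$ and disjoint nonempty sets $G_1,G_2\subset G$. It remains to bound the probability that their maximizers $x,y$ satisfy

$$|(x-y)\cdot\theta|\le w,\qquad|x_j-y_j|\ge r_n.\tag{8}$$

Fix all coordinates of $\theta$ except the $j$-th, which we call $s$. The functions $h_i(s)=\max_{x\in G_i}x\cdot\theta$ are convex and piecewise linear. Their slopes are the $j$-th coordinates of the maximizers.

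Divide the line into $J$ intervals on which both slopes vary by at most $r_n/4$. The slopes are monotone and bounded by $\log n$, so we can take $J\le C\log n/r_n$. If $q=2$, the maximizers are vertices of planar convex hulls, and Lemma 3(iii) allows $J\le2n^{7/20}$.

Disregard the finitely many breakpoints. If (8) holds somewhere in one of the intervals, then $h_1-h_2$ is monotone on it, with slope at least $r_n/2$ in absolute value. So (8) holds there on a set of length at most $4w/r_n$. Integrating over the other coordinates bounds the probability by $CJw/r_n$. Up to powers of $\log n$, this is $n^{-1/20}$ for $q=2$, and at most $n^{-1/5}$ for $q\ge3$. ∎

**Proposition 7.** *Let $\delta>0$, and let $\varepsilon>0$ be at most the value in Lemma 5. Let $T$ be the first $k$ such that $\mu(K_k)<\delta$ or $e(K_k)>\varepsilon$. Then*

$$\mathbb E\sum_{k<T}\#P_k\,\mathbf 1\{\#P_k\ge2\}=o(n).$$

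*Consequently, $\mu(K_k)=1-k/n+o_P(1)$ uniformly in $k\le T$.*

*Proof.* For large $n$, (2) shows that the spine does not end before $T$, and $T\le\#S_n\le2n$.

The pieces are disjoint. Those with $\#P\le M\#(P\cap O_n)$ contain $o(n)$ points in total. So do those with at least two points but at most one regular point, since at least half of their points are not regular.

By Lemma 5, any other piece $P$ in the sum has at most $\log^2n$ points, two of which are regular. Let $u$ be its unit direction. Every point of $P$ projects within $(\#P)^{1/2}\sigma_u(P)$ of $m_P\cdot u$, and $\sigma_u(P)\le C$. Since $P$ has a regular point, $|m_P\cdot u|\le C\log n$. Lemma 1(iii) now gives $\sigma_u(P)\le C\log^4n/n$. Thus the projection of $P$ has diameter at most $C\log^5n/n$.

The two top regular points of the node belong to $P$. Hence one of the vectors $\pm\theta_i$ produces the near tie of Lemma 6. By Lemma 2(ii), that lemma applies conditionally on the past and on the selected coordinates. These pieces therefore contribute at most $2n\cdot2\tau n^{-1/25}\log^2n=o(n)$ in expectation.

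The last assertion follows from (2). ∎

**Theorem 8 (Peeling).** *Let $f$ be strongly log-concave, $2\le q\le d$ and $\tau\ge1$.*

*(i) All but $o_P(n)$ points are cut off from the spine one at a time. The empirical law of $\mathsf H/n$ on $S_n$ converges in probability to the uniform law on $[0,1]$.*

*(ii) Let $\operatorname{hd}(x)$ be the infimum of $\mu(Z)$ over the halfspaces $Z$ containing $x$. Then $\mathsf H(x)/n\ge\operatorname{hd}(x)-o_P(1)$, uniformly in $x\in\mathbb R^d$.*

*Proof.* Here $e=0$, so Proposition 7 gives $T\ge(1-\delta)n-o_P(n)$. A point cut off alone at step $k$ has height $k+1$. Since $\delta$ is arbitrary, (i) follows.

If $x\in K_k\setminus K_{k+1}$ with $k<T$, then $\mathsf H(x)\ge k+1$, and $x$ lies in a halfspace that misses $K_{k+1}$. This halfspace has mass at most $(k+1)/n+o_P(1)$. If $x\in K_T$, then $\mathsf H(x)\ge T$, while $\operatorname{hd}(x)\le1/2$. This proves (ii). ∎

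**Remark 1.** Part (i) explains Definition 2. The variable $p(X_1)$ is uniform. So, for these densities, $p$ is the only increasing function of $f$ to which the normalized heights of a tree can converge.

## 3. The Elliptical Setting

In this section $f$ is unimodal elliptical, and $e$ is as in Hypothesis 1(b). We define the threshold, prove the certificate, and then modify the method so that the threshold disappears.

### 3.1. The Threshold

If all $\tau$ candidates fall in a set of directions, the chosen one does too. On the other hand, peeling a spherical law by its level sets must use all directions equally often. This suggests the following definition.

**Definition 5.** For a positive definite correlation matrix $\Gamma$, let $\lambda_\Gamma$ be the law of the direction of a uniform point of $\Gamma^{1/2}[-1,1]^d$. Define

$$\tau^*(\Gamma)=\inf\big\{t\ge1:\ \lambda_\Gamma(B)^t\le\nu(B)\text{ for all symmetric Borel sets }B\big\}.$$

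**Lemma 9.** *The function $\tau^*$ is finite and continuous, and*

$$\tau^*(\Gamma)\ \ge\ \frac{2^d}{\kappa_d}(\det\Gamma)^{1/2}\max_j\big((\Gamma^{-1})_{jj}\big)^{d/2}\ \ge\ \frac{2^d}{\kappa_d}.\tag{9}$$

*Proof.* Polar coordinates give

$$\frac{d\lambda_\Gamma}{d\nu}(u)=\frac{\kappa_d}{2^d(\det\Gamma)^{1/2}}\,|\Gamma^{-1/2}u|_\infty^{-d},$$

which is positive and jointly continuous in $(\Gamma,u)$. The number $\tau^*$ is the larger of $1$ and the supremum of $\log\nu(B)/\log\lambda_\Gamma(B)$ over symmetric $B$ with $0<\nu(B)<1$. The density is bounded above and below, so this ratio is bounded.

If $d\lambda'/d\lambda\to1$ uniformly, then $\log\lambda'(B)/\log\lambda(B)\to1$ uniformly in $B$. To see this, compare the masses of $B$ when $\lambda(B)\le1/2$, and those of its complement otherwise. Continuity follows.

For the first bound in (9), let the complement of $B$ shrink to a pair of antipodal minimizers of the density. The second is Hadamard's inequality for $\Gamma^{-1}$. ∎

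### 3.2. The Quality Certificate

Put $\|x\|^2=(\det\Sigma)^{1/d}\,x^T\Sigma^{-1}x$. For $0<a<1$, define $r(a)$ by $E_a=\{\|x\|\le r(a)\}$, and put $r(a)=0$ for $a\le0$. The ellipsoid $E_a$ has volume $\kappa_dr(a)^d$. Up to null sets, it is the only set of that volume with mass at least $a$. Define

$$\Psi(K)=d\,\mu(K)(\det\Sigma_K)^{1/d},\qquad\Psi^*(a)=\int_0^ar(v)^2\,dv .$$

For $0<a\le1$ we have $\Psi^*(a)=\int_{E_a}\|x\|^2d\mu$. In particular, $\Psi^*(1)=d(\det\Sigma)^{1/d}=\Psi(\mathbb R^d)$.

The first part of the next lemma is the known extremal property underlying the minimum covariance determinant estimator [3]. We include its short proof.

**Lemma 10.** *If $\mu(K)>0$, then $\Psi(K)\ge\Psi^*(\mu(K))$, with equality only if $e(K)=0$. For convex sets with $\mu(K_n)\ge\delta>0$, the convergence $\Psi(K_n)-\Psi^*(\mu(K_n))\to0$ implies $e(K_n)\to0$.*

*Proof.* Let $a=\mu(K)$. The ellipsoids

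$$G_s=\{x:(\det\Sigma_K)^{1/d}(x-m_K)^T\Sigma_K^{-1}(x-m_K)\le s\},\qquad B_s=\{\|x\|^2\le s\}$$

have the same volume, so $\mu(G_s)\le\mu(B_s)$. Therefore

$$\Psi(K)=\int_0^\infty\mu(K\setminus G_s)\,ds\ge\int_0^\infty\big(a-\mu(B_s)\big)_+\,ds=\Psi^*(a).$$

Equality forces $G_s=B_s$ and $\mu(B_s\setminus K)=0$ for almost every $s$ with $\mu(B_s)<a$. Hence $e(K)=0$. The second assertion follows from Lemma 2(i). ∎

**Theorem 11 (Quality certificate).** *Let $f$ be unimodal elliptical, $q=d$ and $\tau>\tau^*(\Gamma)$. For almost every sample, the heights of one tree grown on $S_n$ satisfy*

$$\mathbb E\sup_{x\in\mathbb R^d}\Big|\frac{\mathsf H(x)}n-p(x)\Big|\longrightarrow0.\tag{10}$$

*The same holds for the average of any number of trees. In particular, the method is conclusive.*

*Proof.* Fix $\delta\in(0,1/4)$. Every $\Sigma_{E_a}$ is a multiple of $\Sigma$. By Lemmas 2 and 9 and by (2), we can take $\varepsilon$ in Proposition 7 so small that, for large $n$ and all $k<T$, the correlation matrix $\Gamma_k$ of $A_k$ satisfies $\tau^*(\Gamma_k)<\tau$.

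Write $m_k=m_{A_k}$, $\Sigma_k=\Sigma_{A_k}$ and $a_k=\mu(K_k)$, and let $\mathcal F_k$ be the history of the first $k$ cuts of the spine. The larger child keeps at least half of the points, so $a_k\ge\delta/3$ for $k\le T$ and large $n$.

Let $u_1,\dots,u_\tau$ be the directions of the vectors $\Sigma_k^{1/2}\theta_i$ at step $k$. The matrix $\Sigma_k^{1/2}D_{A_k}^{-1}$ equals $\Gamma_k^{1/2}$ up to an orthogonal factor on the left. Hence, for $k<T$ and every symmetric $B$,

$$\mathbb P(u_1,\dots,u_\tau\in B\mid\mathcal F_k)\le\nu(B).\tag{11}$$

*Step 1: the candidates find a distant point.* Fix $\eta\in(0,\delta/4)$ and a ball $U$ with $\mu(U)\ge1-\eta/2$. Let $G_k$ be the convex hull of $A_k\cap U$. By (2), $\mu(G_k)\ge a_k-\eta$ for large $n$, so

$$\operatorname{vol}(G_k)\ge\kappa_d\,r(a_k-\eta)^d.$$

Define

$$g_k(u)=\max_{x\in G_k}\big|u\cdot\Sigma_k^{-1/2}(x-m_k)\big|,\qquad\xi_k=(\det\Sigma_k)^{1/d}\max_{i\le\tau}g_k(u_i)^2 .$$

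For $k<T$, the $\xi_k$ are bounded by a constant. Applying (11) to the sets $\{g_k\le t\}$ shows that $\max_ig_k(u_i)$ stochastically dominates $g_k$ under $\nu$.

Urysohn's inequality [20] states that the support function of a convex body $G$ has $\nu$-mean at least $(\operatorname{vol}(G)/\kappa_d)^{1/d}$. Apply it to $\Sigma_k^{-1/2}(G_k-m_k)$. With Jensen's inequality, this gives

$$\mathbb E(\xi_k\mid\mathcal F_k)\ge(\det\Sigma_k)^{1/d}\Big(\int g_k\,d\nu\Big)^2\ge\Big(\frac{\operatorname{vol}(G_k)}{\kappa_d}\Big)^{2/d}\ge r(a_k-\eta)^2.\tag{12}$$

*Step 2: the determinant decreases.* Let $N_k=\#A_k$ and

$$\psi_k=\frac dn\big(\det(N_k\Sigma_k)\big)^{1/d}.$$

By (2), $\psi_k=\Psi(K_k)+o(1)$ uniformly in $k\le T$. Removing a point $x$ from $A_k$ subtracts $\frac{N_k}{N_k-1}(x-m_k)(x-m_k)^T$ from $N_k\Sigma_k$. Removing points one by one, we see that $\psi_k$ is nonincreasing.

Suppose that $P_k=\{x\}$, and put $z=|\Sigma_k^{-1/2}(x-m_k)|$. Lemma 1(ii) gives $z\ge\max_ig_k(u_i)$. Therefore

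$$\psi_{k+1}=\psi_k\Big(1-\frac{z^2}{N_k-1}\Big)^{1/d}\le\psi_k-\frac{\psi_kz^2}{dN_k}\le\psi_k-\frac{\xi_k}n .$$

By Proposition 7, only $o_P(n)$ steps before $T$ are of another kind. By Doob's inequality, the partial sums of $\xi_k-\mathbb E(\xi_k\mid\mathcal F_k)$ up to $T$ are uniformly $o_P(n)$. Now use (12) and $a_l=1-l/n+o_P(1)$. Uniformly in $k\le T$,

$$\Psi(K_k)\le\Psi^*(1)-\frac1n\sum_{l<k}r\Big(1-\frac ln-2\eta\Big)^2+o_P(1)\le\Psi^*(a_k)+\Psi^*(1)-\Psi^*(1-2\eta)+o_P(1).$$

Since $\eta$ is arbitrary and $\Psi^*$ is continuous, Lemma 10 gives

$$\max_{k\le T}e(K_k)\longrightarrow0\quad\text{in probability}.$$

*Step 3: the heights.* With probability tending to one, $e(K_T)<\varepsilon$. Then $a_T<\delta$, and so $T\ge(1-2\delta)n$ with probability tending to one. Since $\delta$ is arbitrary, for each fixed $s\in(0,1)$ we have

$$\mu(K_{\lfloor sn\rfloor}\triangle E_{1-s})=o_P(1),\qquad\max_{k<sn}\#P_k=o_P(n).$$

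By Lemma 2(iii), for each $\zeta>0$ and with probability tending to one,

$$\{p\ge s+\zeta\}\subset K_{\lfloor sn\rfloor}\subset\{p\ge s-\zeta\}.$$

Points of $K_{\lfloor sn\rfloor}$ have height at least $\lfloor sn\rfloor$. All other points have height at most $sn+\max_{k<sn}\#P_k$. Apply this on a finite grid of values of $s$ with mesh $\zeta$, and recall that $0\le\mathsf H\le\#S_n=n+o(n)$. The supremum in (10) then tends to zero in probability. It is bounded, so it tends to zero in mean. Averages of trees are covered by the triangle inequality. ∎

**Remark 2.** SCiForest was designed to detect clustered anomalies [13]. The limit (10) applies to the points of $O_n$ and does not depend on how tightly they are grouped. For $0<\alpha<1$ and $\zeta>0$, with probability tending to one, the rule $\mathsf H(x)\le\alpha n$ flags every point with $p(x)\le\alpha-\zeta$ and no point with $p(x)\ge\alpha+\zeta$.

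### 3.3. A Modification of the SCiForest Method

By (9), the threshold grows faster than exponentially with $d$. The cause is the distribution of the candidates. The directional method of [15] computes principal components once. We compute them at every node and use them to standardize the candidates.

**Definition 6 (The whitened SCiForest method).** In Definition 1, take $\theta_i=\Sigma_A^{-1/2}\mathbf c_i$, with $\mathbf c_i$ uniform on the unit ball. If $\Sigma_A$ is singular, keep the original rule with $q=d$.

**Theorem 12.** *For every unimodal elliptical $f$, every $d\ge2$ and every $\tau\ge1$, the whitened method satisfies (10).*

*Proof.* Section 2 uses only that the candidates give distinct projections almost surely, and that they have bounded norm and bounded density when $\Sigma_A$ and $\Sigma_A^{-1}$ are bounded. This remains true, with $q=d$. The directions $u_i$ now have law $\nu$, so (11) holds for every $\tau\ge1$. The rest of the proof of Theorem 11 is unchanged. ∎

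**Remark 3.** In Theorems 8, 11 and 12, the sum of the heights of the data is $(1/2+o_P(1))n^2$, so scanning every node has quadratic cost. However, (10) is uniform in $x$. For an uncontaminated sample we may grow one tree on the first $\lceil\log n\rceil$ observations and pass all $n$ points through it. For fixed $d$ and $\tau$, this costs $O(n\log n)$ operations, the budget proposed in [15]. In the setting of Theorem 11 or 12, the heights divided by $\lceil\log n\rceil$ still converge uniformly to $p$.

## 4. The Inconclusiveness of the Expected Height

In this section we return to Definition 1. We assume that $O_n=\emptyset$, that $f$ is either unimodal elliptical or real analytic on $\mathbb R^d$ with finite second moment, and that **the method is conclusive**. We derive the restrictions that this imposes.

In both cases every set $\{f=y\}$ is $\mu$-null, so $p(X_1)$ is uniform. We fix a sample for which (2) and the limit in Definition 2 hold, and for which the empirical law of $(X_i,p(X_i))$ converges weakly to the law of $(X_1,p(X_1))$.

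**Lemma 13.** *Let $\delta>0$. With probability tending to one, the spine has length at least $(1-\delta)n$. Uniformly in $k\le(1-\delta)n$,*

$$\#A_k=n-k+o_P(n),\qquad\#\big(A_k\triangle\{X_i:i\le n,\ p(X_i)>k/n\}\big)=o_P(n).$$

*Proof.* Number the data by a bijection $R:S_n\to\{1,\dots,n\}$, traversing the tree with the smaller child first. On the path to $x$, at most $\log_2n$ steps enter a smaller child. Each other step passes over a nonempty set of points numbered before $x$. Put $w_k=n-k-\#A_k\ge0$. Then

$$\mathsf H(x)\le R(x)+\log_2n-w_k\qquad(x\in A_k).$$

Thus $Z=\sum_x\big(R(x)+\log_2n-\mathsf H(x)\big)$ has nonnegative terms, and $Z\ge w_k\#A_k$ for every $k$.

Conclusiveness gives $\mathbb E\sum_x\mathsf H(x)=n^2/2+o(n^2)$, so $\mathbb EZ=o(n^2)$. Up to and including the first index with $\#A_k<\delta n/2$, we have $\#A_k\ge\delta n/4$, and hence $w_k=o_P(n)$ uniformly. This proves the statements on the length of the spine and on $\#A_k$.

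We also have $\mathbb E\sum_x|R(x)-\mathsf H(x)|=o(n^2)$, so $\sum_x|\mathbb ER(x)/n-p(x)|=o(n)$. Expanding the square gives

$$\mathbb E\,\frac1n\sum_x\Big(\frac{R(x)}n-p(x)\Big)^2\longrightarrow\frac13-\frac23+\frac13=0 .$$

Since $A_k=\{R>n-\#A_k\}$, the last statement follows. ∎

We now select a level set $L$ and a field of normals $\mathbf n$ near its boundary.

- In the elliptical case, take any $s\in(0,1)$ and $L=E_{1-s}$. Let $\mathbf n(x)$ be the direction of $\Sigma^{-1}x$.
- In the analytic case, take a regular value $y\in(0,\sup f)$; by Sard's theorem, almost every value is regular. Put $L=\{f\ge y\}$ and $s=\mu\{f\le y\}$. Let $\mathbf n$ be the direction of $-\nabla f$.

Let $\Lambda$ be the law of the direction of $D_L^{-1}\mathbf c_1$.

**Lemma 14.** *The set $L$ is a convex body with smooth boundary. As $\eta\downarrow0$, the law of $\mathbf n(X_1)$ given $s<p(X_1)\le s+\eta$ converges to a probability $\omega\ge c_0\nu$, with $c_0>0$. Put*

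$$g(u)=\max_{x\in L}|(x-m_L)\cdot u|/\sigma_u(L).$$

*Then, for every symmetric Borel set $B$ and every $a\in\mathbb R$,*

$$\omega(B)\ge\Lambda(B)^\tau,\tag{13}$$

$$\omega\{g\le a\}\le\Lambda\{g\le a\}^\tau.\tag{14}$$

*Proof.* The convex hull of $A_k$ contains no other data. Apply Ranga Rao's theorem to the empirical measures restricted to $\{p>s\}$ and to $\{p\le s\}$. With Lemma 13, for $0<\eta<1-s$ this gives

$$\mu\big(\operatorname{conv}(A_k)\triangle L\big)\le\eta+o_P(1),\qquad sn\le k<(s+\eta)n.\tag{15}$$

By Lemma 2(i), $L$ agrees $\mu$-almost everywhere with a closed convex set $K$.

In the analytic case, $\mu$ is equivalent to Lebesgue measure, so $\{f>y\}\subset K\subset\{f\ge y\}$. Since $y$ is regular, $K=L$. This set has finite positive volume, so it is bounded. In the elliptical case the first assertion is clear.

The limit $\omega$ exists by the coarea formula, or by polar coordinates in the elliptical case. It is the image under $\mathbf n$ of a measure on $\partial L$ with a positive continuous density. The map $\mathbf n$ from $\partial L$ to the sphere is Lipschitz and onto, so $\omega\ge c_0\nu$.

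Consider the steps in (15). Below, "small" means tending to zero in probability, uniformly over these steps, when first $n\to\infty$ and then $\eta\to0$. By Lemma 2 and (2), the Hausdorff distance from $\operatorname{conv}(A_k)$ to $L$ is small. So are $m_{A_k}-m_L$ and $\Sigma_{A_k}-\Sigma_L$.

Let $v_k$ be the unit direction chosen at step $k$. By Lemma 13, with $o_P(n)$ exceptions, these steps remove single points, and the points removed are the data in $\{s<p\le s+\eta\}$. A point $x$ removed alone is extreme in $A_k$ in one of the directions $\pm v_k$. The body $L$ has a unique normal at each boundary point. By compactness, the distance from $\mathbf n(x)$ to $\{v_k,-v_k\}$ is therefore small. Hence, for every continuous even function $\chi$, the difference

$$\frac1{\eta n}\sum_k\chi(v_k)-\int\chi\,d\omega\tag{16}$$

is small.

Let $v_{k,i}$ be the direction of $D_L^{-1}\mathbf c_i$, formed with the coefficients drawn at step $k$. These vectors are independent with law $\Lambda$, and the distance from $v_k$ to one of them is small. The law of large numbers and (16) give

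$$\int\chi\,d\omega\ge\mathbb E\min_{i\le\tau}\chi(v_{k,i}).$$

Let $\chi$ decrease to the indicator of a closed symmetric set. This proves (13) for closed sets, and inner regularity extends it to Borel sets.

At a step that removes one point, Lemma 1(ii) shows that $g(v_k)-\max_ig(v_{k,i})$ is small. Apply (16) to continuous functions of $g$. We find that the law of $g$ under $\omega$ is the law of $\max_ig(v_{k,i})$, which gives (14). ∎

**Theorem 15 (Necessity).** *Let $2\le q\le d$, and suppose that SCiForest is conclusive for $f$.*

*(i) If $f$ is unimodal elliptical, then $q=d$ and $\tau\ge\tau^*(\Gamma)$.*

*(ii) If $f$ is real analytic on $\mathbb R^d$ with finite second moment and $\tau\ge2$, then $f$ is unimodal elliptical, so (i) applies.*

*Proof.* If $q<d$, then $\Lambda$ is concentrated on a symmetric $\nu$-null set. By (13), so is $\omega$, which contradicts $\omega\ge c_0\nu$. Thus $q=d$ in both cases, and $\Lambda\le C\nu$.

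(i) Consider the map sending $u$ to the direction of $\Sigma^{1/2}u$. It carries $\omega$ to $\nu$. Since $\Sigma_L$ is a multiple of $\Sigma$, it carries $\Lambda$ to an orthogonal image of $\lambda_\Gamma$. So (13) says that $\tau\ge\tau^*(\Gamma)$.

(ii) We first show that $L$ is an ellipsoid. Let $a_0=\min g>0$. For $a>a_0$ we have $\nu\{g\le a\}>0$, and (14) gives

$$c_0\,\nu\{g\le a\}\le C^\tau\,\nu\{g\le a\}^\tau .$$

Since $\tau\ge2$, these measures are bounded below independently of $a$. Hence $\nu\{g=a_0\}>0$.

It follows that the support function of $L$ agrees, on a set of directions of positive measure, with the support function $h_E$ of the ellipsoid

$$E=\{x:(x-m_L)^T\Sigma_L^{-1}(x-m_L)\le a_0^2\}.$$

The gradients of two Lipschitz functions agree almost everywhere on the set where the functions agree. So $\nabla h_E(u)\in\partial L$ for a set of $u$ of positive measure. The function $f(\nabla h_E(u))-y$ is analytic on the connected sphere and vanishes on this set, hence everywhere. Thus $\partial E\subset\{f=y\}=\partial L$, and convexity gives $L=E$.

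We have shown that, for almost every $y\in(0,\sup f)$, the set $L_y=\{f\ge y\}$ is an ellipsoid with center $m_{L_y}$ and shape matrix proportional to $\Sigma_{L_y}$. In particular, $f$ is bounded. It remains to compare different levels. Define

$$(M_0,M_1,M_2)(y)=\int_{L_y}(1,\,x,\,xx^T)\,(f(x)-y)\,dx .$$

These functions are locally Lipschitz on $(0,\sup f)$, with derivative $-\int_{L_y}(1,x,xx^T)\,dx$ almost everywhere.

On $L_y$, Lebesgue measure and $\mu$ have the same mean. Therefore $M_1/M_0=m_{L_y}=M_1'/M_0'$ almost everywhere, and $M_1/M_0$ is constant. Translate so that this constant is zero. Then $M_2$ and $M_2'$ are both multiples of $\Sigma_{L_y}$, so $M_2/\operatorname{tr}M_2$ is constant as well.

Thus the ellipsoids are concentric and homothetic. By continuity, $f$ is a nonincreasing function of one positive definite quadratic form. By analyticity, that function is strictly decreasing. ∎

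## 5. Examples

The parameters suggested in [13] are $q=2$ and $\tau=10$; see also [5]. We compare them with the threshold, for unimodal elliptical data.

**Example 1 (The plane).** For $d=2$ and correlation $\rho$,

$$\frac4{\pi\sqrt{1-\rho^2}}\le\tau^*\le\sqrt{\frac2{1-|\rho|}}.\tag{17}$$

The lower bound is (9). For the upper bound, note that $\Gamma^{1/2}[-1,1]^2$ is a rhombus with an angle $\alpha=\arccos|\rho|$. Its vertices and the normals to its sides divide the circle into eight arcs, of lengths $\alpha/2$ and $\phi_1=(\pi-\alpha)/2$. On each arc, $d\lambda_\Gamma/d\nu$ is the same multiple of $\sec^2\phi$, where $\phi$ is the angle from the normal.

For a given $\nu$-measure, $\lambda_\Gamma$ is therefore largest on the set $B_\phi$ where this angle exceeds $\phi$. The ratio of the derivatives of $\log\nu(B_\phi)$ and $\log\lambda_\Gamma(B_\phi)$ equals $\cos^2\phi$ times the average of $\sec^2$ over $B_\phi$. It is at most

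$$\cos^2\phi\ \frac{\tan\phi_1-\tan\phi}{\phi_1-\phi}\le\frac1{\cos\phi_1}=\sqrt{\frac2{1-|\rho|}}.$$

Both logarithms vanish at $\phi=0$, so (17) follows.

For uncorrelated planar data, one hyperplane per node fails and two suffice. The suggested value $\tau=10$ is conclusive for $|\rho|<0.98$ and is not conclusive for $|\rho|\ge0.992$.

**Example 2 (Higher dimensions).** For $d\ge3$, the choice $q=2$ is never conclusive. Even with $q=d$, (9) requires $\tau\ge13$ for $d=6$ and $\tau\ge402$ for $d=10$, whatever the correlations. The whitened method is conclusive in all these cases with $\tau=1$.

## 6. Conclusions and Final Discussion

For trees without height limit and $2\le q\le d$, the analysis gives the following conclusions.

(i) On strongly log-concave data, SCiForest is a **peeling procedure**. Typical heights are of order $n$, not $\log n$ (Theorem 8).

(ii) On unimodal elliptical data with $q=d$ and $\tau>\tau^*$, the height carries a **quality certificate**. It converges, after division by $n$, to the tail probability $p$, even in the presence of the clustered points $O_n$ (Theorem 11). Whitening the candidates removes the restriction on $\tau$ (Theorem 12).

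(iii) For $\tau\ge2$ and real analytic densities of finite variance, Theorems 11 and 15 **decide** when the method is conclusive, except in the boundary case $\tau=\tau^*$.

Several questions remain open.

(iv) The results are asymptotic and give no rate. They do not cover height limits or a positive fraction of contamination.

(v) Theorem 15 excludes convergence to $p$, but it does not identify the limit in the inconclusive cases. In particular, it does not exclude that an average of many trees still orders the data well.
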